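# Shocks from Smooth Data: When Variational Markov Transitions Select the Entropy Solution in One Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational latent Markov operators are trained on single time steps and rolled out far beyond their training horizon. Their existing error bounds need the learned map to be accurate and stable on the states it meets later. We prove a guarantee that assumes neither, in a case where the training pairs are smooth and reversible but the solution to be predicted forms shocks.

We consider periodic scalar conservation laws in one dimension with a uniformly convex flux of quadratic growth. Training inputs and encoder noise are Gaussian with power-law spectra, and the encoder mean is fixed to the identity. Three conditions are then equivalent:

1. The function-space KL loss is finite on smooth pairs.
2. The noise is more than half a derivative rougher than the data.
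3. For a suitable noise level, the mean rollout of the population-optimal transition converges to the entropy solution at an algebraic rate in the time step, uniformly over all times, however the steep training pairs are discarded or relabelled without increasing variation.

For Burgers' equation, with noise more than one derivative rougher than the data, the same convergence holds for least squares over all quadratic maps with polynomially many samples. The same fit without noise fails. For strictly hyperbolic systems with matched noise, small data and a bounded horizon, the rollouts converge in an iterated limit to the vanishing viscosity solution. This is the entropy solution in conserved variables, but it can violate momentum conservation for the Euler equations in primitive variables.

## 1 Introduction

Liao, Guilleminot and Tarokh (2026) introduced the Variational Autoencoding Markov Operator (VAMO) for temporal extrapolation of PDEs. The model adds spectrally structured Gaussian noise to an encoded state and trains a latent transition to match the encoded next state in KL divergence. At inference it iterates the mean transition. It is trained on short trajectories issued from Gaussian random fields, and remains accurate over much longer times, including for inviscid compressible flow.

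Their analysis bounds the rollout error by one-step errors weighted by powers of the Lipschitz constant of the learned transition. The bound leaves that constant unspecified. It also involves one-step errors at times after the training window, which the objective never measures. It therefore leaves open whether variational training can produce correct dynamics in a regime absent from the data.

Shock formation is a severe test of this question. A smooth solution of a conservation law is reversible and conserves its $L^2$ norm. After a shock forms there are many weak solutions, and the physical one dissipates energy. No smooth training pair shows this dissipation.

We show that the objective can supply it. If the inputs have covariance $K_0$ and the noise has covariance $\sigma^2K$, the optimal transition over a step $h$ formally discretizes

$$
\partial_tu+\partial_xf(u)=-\frac{\sigma^2}{h}\,KK_0^{-1}u .
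$$

The ratio of the two spectra acts as a viscosity. The condition that makes the variational loss finite on function space turns out to be the condition under which this viscosity selects the physical solution at an algebraic rate.

All results use Gaussian inputs, identity encoder and decoder means, and one space dimension. The contributions are as follows.

- *A sharp extrapolation theorem.* For uniformly convex scalar laws of quadratic growth and power-law spectra, a finite KL loss is equivalent to convergence of the population-optimal rollout at an algebraic rate, uniformly in time and in the treatment of steep pairs (Theorem 3.2). The minimization is over all measurable transitions.
- *Finite data.* For Burgers' equation and sufficiently rough noise, an unconstrained quadratic model fitted to polynomially many smooth pairs predicts all mean-zero entropy solutions with a given variation bound, for all time. It fails if the noise is removed or bypassed by a clean skip connection (Theorem 3.6).
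- *Systems.* For small data, matched noise and a bounded horizon, the variables to which noise is added determine the limiting shock relations. Conserved variables give the correct ones, and the primitive variables of gas dynamics do not (Theorem 3.7).

### 1.1 Related Work

**Noise in learned simulators.** Training noise is a classical regularizer (Bishop, 1995) and a common stabilizer of rollouts (Sanchez-Gonzalez et al., 2020; Stachenfeld et al., 2022). An optimal denoiser moves its input along the score of the data (Alain and Bengio, 2014), and for Gaussian data it is the Wiener filter. These facts are our starting point. Dai et al. (2026) stress that noise injection biases the labels; here that bias produces the dissipation. The requirement that data lie in the Cameron–Martin space of the noise also appears in function-space diffusion models (Lim et al., 2023).

**Learning conservation laws.** Liu, Zhang and Gelb (2025) predict shocks numerically from pre-shock data, using an architecture built on an entropy-stable conservative scheme. Convergence theorems are available when entropy inequalities enter the loss (De Ryck, Mishra and Molinaro, 2024; Cao, Li and Li, 2026; arXiv:2612.13344). Taniguchi and Sonoda (2026) bound the error of iterating a short-time model for parabolic equations. Our loss contains no entropy term, and we impose no conservation, locality or stability property on the transition.

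**Viscous approximation.** We use the theories of Kružkov (1970), Kuznetsov (1976), and Bianchini and Bressan (2005). Vanishing fractional viscosity was studied by Droniou (2003). Our threshold is the regularity threshold of the fractal Burgers equation (Kiselev, Nazarov and Shterenberg, 2008). Tadmor (1989) showed that undamped spectral methods fail after shocks, and Tadmor (2004) proved convergence of hyperviscous solutions assuming that they stay bounded. Lacking such a bound, we prove the stability estimate we need directly. It builds on the principle that one entropy suffices for a convex flux (Panov, 1994), and on its Hamilton–Jacobi treatment by De Lellis, Otto and Westdickenberg (2004). Incorrect shocks in nonconservative schemes are well known (Karni, 1992; Hou and LeFloch, 1994).

### 1.2 Roadmap

§2 sets up the problem, §3 states the results, and §4 discusses their scope. Appendix A contains the proofs.

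**Notation.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\|\cdot\|=\|\cdot\|_2$, and $\mathrm{TV}$ for total variation. Scalar states have mean zero, so $\|u\|_\infty\le\mathrm{TV}(u)$. The mean-zero antiderivative is $\partial_x^{-1}u$. Positive constants $c,C$ may change between lines. They may depend on the flux, the spectra and the stated bounds on the data, but not on $h$, $\sigma$ or the step index. The symbol $O(h^\infty)$ means $O(h^j)$ for every $j$.

## 2 Problem Setting and Preliminaries

### 2.1 Conservation Laws and Flow Maps

Consider $\partial_tu+\partial_xf(u)=0$ on $\mathbb T$.

**Assumption 2.1 (Flux).** The flux is smooth, $0<c_f\le f''\le1$, and all its higher derivatives are bounded.

Let $S_t$ be the entropy solution semigroup. We use its standard properties (Dafermos, 2016). It preserves order and means, commutes with translations, and contracts $L^1$ distances. It increases neither $L^p$ norms nor total variation. If $u$ has mean zero and $\mathrm{TV}(u)\le B$, then

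$$
\|S_tu\|_\infty\le C/t,\qquad \|S_tu-S_{t'}u\|\le C|t-t'|^{1/2}. \tag{1}
$$

Define

$$
\Omega_h=\{u\in C^1:\ \|u_x\|_\infty\le 1/(2h)\}.
$$

For $u\in\Omega_h$ the solution is classical on $[0,h]$ and conserves its $L^2$ norm. We call $(u,S_hu)$ a *smooth pair*. Inputs outside $\Omega_h$ are *steep*.

### 2.2 Functional Gaussian Transitions

Training inputs have law $U\sim\mathsf N(0,K_0)$. The encoder and transition are

$$
Q(\cdot\mid u)=\mathsf N(u,\sigma^2K),\qquad P(\cdot\mid z)=\mathsf N(T(z),\sigma^2K),
$$

and the decoder mean is the identity. A different transition amplitude would make the KL divergence infinite, by the Feldman–Hájek theorem.

**Assumption 2.2 (Spectra).** The covariances $K_0$ and $K$ are Fourier multipliers on mean-zero fields, with positive even symbols $\lambda^0_k$ and $\lambda_k$. They satisfy

$$
\lambda_k^0\asymp|k|^{-2s_0},\qquad a_k:=\lambda_k/\lambda_k^0=|k|^{2r}b(k^{-2}),
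$$

where $s_0>2$, $s:=s_0-r>1/2$, and $b$ is smooth and positive on $[0,1]$ with $b(0)=1$.

After absorbing a constant into $\sigma$, this includes the Laplacian-resolvent covariances $K_0=(I-\ell_0^2\Delta)^{-s_0}$ and $K=(I-\ell^2\Delta)^{-s}$ with arbitrary length scales. The noise is $r$ derivatives rougher than the data. Its Cameron–Martin space is $\mathcal H_K=H^s$. Let $A=KK_0^{-1}$.

To express that a result uses only smooth pairs, we allow arbitrary treatment of the steep ones.

**Definition 2.3 (Protocol).** A protocol consists of a measurable retention probability $\chi(u)\in[0,1]$ and a measurable mean-zero label $Y(u)$ with $\mathrm{TV}(Y(u))\le\mathrm{TV}(u)$. On $\Omega_h$ we require $\chi=1$ and $Y=S_h$.

The *discarding protocol* has $\chi=\mathbf 1_{\Omega_h}$, so it never shows a shock. The *zero-label protocol* has $\chi=1$ and $Y=0$ outside $\Omega_h$.

With $Z\sim Q(\cdot\mid U)$, the dynamics loss is

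$$
\mathcal L_{\rm KL}(T)=\mathbb E\big[\chi(U)\,D_{\rm KL}\big(Q(\cdot\mid Y(U))\,\Vert\,P(\cdot\mid Z)\big)\big]
=\frac{1}{2\sigma^2}\mathbb E\big[\chi(U)\|Y(U)-T(Z)\|_{\mathcal H_K}^2\big].
$$

Up to constants, the predictive loss is the same expression with the $L^2$ norm. The reconstruction loss does not involve $T$.

The functional Gaussian model of Liao et al. has transition means in $\mathcal H_K$. Accordingly, we say that the loss is *finite on smooth pairs* if some measurable $\mathcal H_K$-valued $T$ has finite loss under the discarding protocol.

## 3 Entropy Selection by Variational Transitions

### 3.1 The Optimal Transition

Set

$$
G=(I+\sigma^2A)^{-1},\qquad \Sigma=\sigma^2KG,\qquad \eta\sim\mathsf N(0,\Sigma).
$$

**Proposition 3.1 (Population minimizer).** Under Assumptions 2.1 and 2.2, the map

$$
T^\star(z)=\frac{\mathbb E[(\chi Y)(Gz+\eta)]}{\mathbb E[\chi(Gz+\eta)]}, \tag{2}
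$$

defined whenever $Gz\in C^1$, minimizes the contribution of every Fourier mode to both the KL loss and the predictive loss.

For the two named protocols, it is the unique continuous version of the minimizer. Continuity is from $C(\mathbb T)$ to $L^2$ if $r>1/2$, and from $C^1(\mathbb T)$ to $L^2$ if $r\le1/2$.

Thus $T^\star$ does not depend on the weights of the loss terms. Its *mean rollout* is

$$
z_0=u_0,\qquad z_{n+1}=T^\star(z_n).
$$

### 3.2 Finite Loss and Temporal Extrapolation

**Theorem 3.2 (Finite loss is equivalent to entropy selection).** Under Assumptions 2.1 and 2.2, the following are equivalent.

(i) The KL loss is finite on smooth pairs, for one or equivalently all $h,\sigma>0$.

(ii) $r>1/2$.

(iii) There are noise levels $\sigma(h)$ and an exponent $c>0$ with the following property. For every $B$, every $h\le h_0(B)$, every protocol and every mean-zero $u_0$ with $\mathrm{TV}(u_0)\le B$, the mean rollout is defined for all $n$ and

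$$
\sup_{n\ge0}\|z_n-S_{nh}u_0\|\le C_Bh^c. \tag{3}
$$

More precisely:

(a) If $r>1/2$, then (3) holds with $\sigma^2=h^{1+\vartheta}$ for any fixed

$$
0<\vartheta<\begin{cases}2r-1,&r\le1,\\ 4r/3-1,&r>1.\end{cases}
$$

If also $r\le1$, then

$$
\|z_n-S_{nh}u_0\|_1\le C_B(1+nh)\,h^{\vartheta/(2r)}. \tag{4}
$$

(b) If $r\le1/2$, there are a smooth $u_0$ and a time $\bar t$ such that, under the zero-label protocol, for all small $h$ and every $\sigma>0$,

$$
\max_{nh\le\bar t}\|z_n-S_{nh}u_0\|\ge
\begin{cases}c,&r<1/2,\\ c/\log(1/h),&r=1/2.\end{cases}
$$

**Remark 3.3 (Why the thresholds agree).** The data lie in the Cameron–Martin space of the noise exactly when $\sum_k1/a_k<\infty$. This is also the condition under which the dissipation $\langle u,Au\rangle$ controls $\|u\|_\infty^2$. A jump then costs infinite dissipation, and the filter spreads it over a width that a smooth pair can represent.

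**Remark 3.4 (Interpretation).** Under the discarding protocol, every training pair conserves energy, yet the limiting rollout dissipates exactly the physical amount. For $r=1$, the exponent in (4) can be taken arbitrarily close to $1/2$, the classical worst-case rate for monotone schemes. Part (b) says that for $r<1/2$ the smooth pairs do not determine the limit. It does not say that every protocol fails.

The proof of (3) uses the following deterministic estimate, which requires only an energy bound.

**Proposition 3.5 (Stability of filtered evolution).** Let Assumptions 2.1 and 2.2 hold with $r>1/2$. Let $\varepsilon\le1$, $h\le\varepsilon$, $\sigma^2\le\varepsilon h$, and $\bar nh\le\bar t$ with $\bar t\ge1$. Suppose that mean-zero fields satisfy

$$
\mathrm{TV}(u_0)\le B,\quad \|z_n\|\le B,\quad \|z_0-u_0\|\le\varepsilon,\quad
\sum_{n<\bar n}\|z_{n+1}-S_hGz_n\|\le\varepsilon .
$$

Then $\max_{n\le\bar n}\|z_n-S_{nh}u_0\|\le C_B\,\bar t\,\varepsilon^c$, with $c>0$ independent of $B$.

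### 3.3 Finite Data and Finite Resolution

Theorem 3.2 evaluates a population minimizer at inputs that are very unlikely under the training law. The next result shows that the phenomenon does not require sampling such inputs.

Let $V_N$ be the mean-zero trigonometric polynomials of degree at most $N$, with projection $\Pi_N$. Draw independent copies $(U_i,Z_i)$ of $(U,Z)$. Let $\widehat T$ minimize

$$
\sum_{i=1}^M\|\Pi_NS_hU_i-T(\Pi_NZ_i)\|_{\mathcal H_K}^2
$$

over all polynomial maps $V_N\to V_N$ of degree at most two.

We compare it with two baselines. The *noise-free* fit takes $\sigma=0$. The *clean-skip* fit regresses $\Pi_N(S_hU_i-U_i)$ on $\Pi_NZ_i$ over the same class, and adds the fitted increment to the current state at inference. All rollouts start at $\Pi_Nu_0$.

**Theorem 3.6 (Polynomially many smooth pairs suffice).** Let $f(u)=u^2/2$, and let Assumption 2.2 hold with $r>1$. Fix a sufficiently large $q$, depending only on the spectra, and put

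$$
h=N^{-q},\qquad \sigma^2=hN^{-(r-1)/2},\qquad M=\lceil h^{-4}\rceil .
$$

For every $B$ and $N\ge N_0(B)$, the following hold with probability at least $1-C/N$, simultaneously for all mean-zero $u_0$ with $\mathrm{TV}(u_0)\le B$.

(a) Every training input satisfies $\|U_i\|_{C^1}\le C\sqrt{\log N}$. In particular, every pair is smooth.

(b) The rollout of $\widehat T$ satisfies $\sup_{n\ge0}\|z_n-S_{nh}u_0\|\le C_BN^{-c}$.

(c) The rollout of either baseline satisfies $\sup_{n\ge0}\|z_n-S_{nh}u_0\|\ge\|u_0\|-C_BN^{-1/2}$.

Part (c) agrees qualitatively with the experiments of Liao et al. There, encoder noise improves VAMO, while noise confined to the residual branch of an FNO gives no consistent improvement. Their learned encoders are outside the scope of the theorem.

### 3.4 Systems and the Choice of Latent Variables

Consider $\partial_tu+\mathsf M(u)\partial_xu=0$. Assume that $\mathsf M$ is smooth, with real distinct eigenvalues, near the closure of a ball $\mathcal O$ centered at $u_*$.

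The training input is $u_*$ plus a Gaussian field with independent channels. Each channel has covariance $K_0$, with even symbol comparable to $(1+|k|)^{-2s_0}$ and $s_0>9/2$. The constant mode is now included. We use the *matched noise* $K=-\partial_x^2K_0$.

A pair is retained exactly when its solution is classical on $[0,h]$, takes values in $\mathcal O$, and has $H^2$ norm at most $1/h$. The transition is the posterior mean (2), now with $G=(I-\sigma^2\partial_x^2)^{-1}$.

**Theorem 3.7 (The latent variables determine the shocks).** In this setting there are $\varepsilon_0,t_0>0$ with the following property. Let $u_0-u_*\in C_c^\infty(-1,1)$ and $\mathrm{TV}(u_0)<\varepsilon_0$. Let $u$ be the limit as $\nu\to0$ of the solutions on $\mathbb R$ of

$$
\partial_tv+\mathsf M(v)\partial_xv=\nu\,\partial_x^2v,\qquad v(0)=u_0. \tag{5}
$$

Then the mean rollouts on $\mathbb T$ with $\sigma^2=\nu h$ satisfy

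$$
\lim_{\nu\to0}\ \limsup_{h\to0}\ \max_{nh\le t_0}\|z_n-u(nh)\|_{L^1(-\pi,\pi)}=0 .
$$

(a) If $\mathsf M=Df$, then $u$ is a weak solution satisfying Liu's entropy conditions. This covers the Euler equations in density, momentum and energy.

(b) For the ideal-gas Euler equations in density, velocity and pressure, there are such $u_0$ for which $u$ violates the weak form of momentum conservation on $(0,t_0)$.

The time $t_0$ is independent of $u_0$, so shocks may form arbitrarily early in this interval. The two formulations of the Euler equations have the same smooth solutions. Their learned continuations past shock formation nevertheless differ.

## 4 Conclusion and Outlook

In the setting studied here, structured encoder noise gives the learned dynamics a viscosity equal to the ratio of the noise and data spectra. For uniformly convex scalar laws, a finite function-space loss makes this viscosity strong enough to carry the optimal rollout through shocks it has never seen, provided the noise level is suitably chosen.

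**Limitations.** The encoder mean and noise level are prescribed, and the inputs come from one Gaussian time slice with a power-law spectrum. Learned encoders and squared-exponential spectra are not covered. The finite-data theorem concerns Burgers' equation, and its exponents are not optimized. The theorem for systems has no rate.

**Future directions.** In dimension $d$, the data lie in the Cameron–Martin space of the noise when $r>d/2$. For $d\ge2$ this exceeds the exponent $(d+2)/4$ that gives global regularity for hyperviscous incompressible flow, which suggests an analogue of Theorem 3.2 there. It would also be useful to know how many pairs containing shocks a learned encoder needs to identify the conserved variables.

## A Proofs and Auxiliary Results

We use the following standard estimates (Kato and Ponce, 1988; Taylor, 1991). With $\langle D\rangle=(I-\partial_x^2)^{1/2}$ and $\theta>0$,

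$$
\begin{aligned}
\|[\langle D\rangle^\theta,g]y\|&\le C(\|g_x\|_\infty\|y\|_{H^{\theta-1}}+\|g\|_{H^\theta}\|y\|_\infty),\\
\|gy\|_{H^\theta}&\le C(\|g\|_\infty\|y\|_{H^\theta}+\|g\|_{H^\theta}\|y\|_\infty),\\
\|F(\cdot,P(\cdot))\|_{H^\theta}&\le C\|F\|_{C^{\lceil\theta\rceil+1}}(1+\|P\|_{H^\theta}).
\end{aligned} \tag{6}
$$

The last constant depends on $\|P\|_\infty$. We also use the fact that a $C^1$ solution of the conservation law propagates $H^s$ regularity in both time directions, with constants controlled by its $C^1$ norm.

For $r>0$, write $\delta=\sigma^{1/r}$ for the width of the filter. Let $\omega_\lambda$ be an even nonnegative mollifier of width $\lambda\le1$.

### A.1 Filter and Posterior Estimates

**Lemma A.1 (Filter).** Let $\sigma$ be small. Put $y=Gz$, $d=z-y$ and $\mathcal D(z)=\|z\|^2-\|y\|^2$.

(a) If $r>1/2$, then $\|y\|\le(1+c\sigma^2)^{-1}\|z\|$ and

$$
\|d\|^2+\sigma^2\|y\|_{H^r}^2+\delta^{-1}\|\partial_x^{-1}d\|_\infty^2+\min(\sigma,\delta)^2\|y_x\|^2\le C\mathcal D(z).
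$$

(b) If $2\le p<\infty$ and $1+1/p<2r$, then $\|y\|_{C^1}\le C\delta^{-1-1/p}\|z\|_p$.

(c) Let $r\le1$. Put $G_0=(I+\sigma^2|D|^{2r})^{-1}$ if $r>0$, and $G_0=I$ otherwise. Then $G_0$ is convolution with an even probability measure, and $G-G_0$ is convolution with a measure of norm at most $C\sigma^2$.

(d) If $1/2<r\le1$ and $2\le p<\infty$, then

$$
\|y\|_p\le\max\{(1+\sigma^2)^{-1}\|z\|_p,\ C_p\|z\|\}.
$$

*Proof.* (a) The first bound follows from $a_k\ge c$. Since $d=\sigma^2Ay$,

$$
\mathcal D(z)=\|d\|^2+2\sigma^2\langle Ay,y\rangle=\sum_k|\hat d_k|^2\Big(1+\frac{2}{\sigma^2a_k}\Big).
$$

This bounds the first two terms. The third follows from Cauchy–Schwarz and $\sum_kk^{-2}\min(1,\sigma^2a_k)\le C\delta$. The fourth follows from the second if $r\ge1$. Otherwise use $x^{2r}+x^{4r}\ge x^2$ with $x=\delta|k|$.

(b) The symbol $g$ of $G$ satisfies $|\xi^jg^{(j)}(\xi)|\le C_j\min(1,|\delta\xi|^{-2r})$ for $|\xi|\ge1$. By Bernstein's inequality, the dyadic block at frequency $2^l$ contributes at most

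$$
C2^{l(1+1/p)}\min(1,(\delta2^l)^{-2r})\|z\|_p .
$$

Sum over $l$.

(c) For $0<r\le1$, the operator $G_0$ is an average of the Markov semigroup generated by $-|D|^{2r}$. Put $R=A-|D|^{2r}$ if $r>0$, and $R=A$ otherwise. Its symbol is a multiple of $|k|^{-\alpha}$, with $\alpha\ge0$, plus a summable sequence. Hence $R$ is convolution with a finite measure. Expand $G=(I+\sigma^2G_0R)^{-1}G_0$ in a Neumann series.

(d) Test $y+\sigma^2|D|^{2r}y+\sigma^2Ry=z$ against $|y|^{p-2}y$. The Stroock–Varopoulos inequality bounds the fractional term below, giving

$$
\|y\|_p^p+\sigma^2\big(c\,\||y|^{p/2}\|_{\dot H^r}^2-C\|y\|_p^p\big)\le\|z\|_p\|y\|_p^{p-1}.
$$

By compactness of $H^r\subset L^2$ and interpolation of $L^{p/2}$, the bracket is at least $2\|y\|_p^p-C'\|y\|^p$. Thus either $\|y\|_p^p\le C'\|y\|^p$ or $(1+\sigma^2)\|y\|_p\le\|z\|_p$. ∎

**Lemma A.2 (Posterior fluctuation).** Put $\gamma=\sigma$ if $r\le1/2$, and $\gamma=\delta^{1/2}$ otherwise. For every finite $j\ge1$ and all $\sigma>0$,

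$$
(\mathbb E\|\eta\|_\infty^j)^{1/j}\le C_j\sigma,\qquad
(\mathbb E\|\eta\|_{C^1}^j)^{1/j}\le C_j\min(1,\gamma).
$$

*Proof.* By stationarity and Sobolev embedding with a large integrability exponent,

$$
(\mathbb E\|\eta\|_{C^l}^j)^{2/j}\le C\sum_k|k|^{2l+\epsilon}\Sigma_k
$$

for every $\epsilon>0$. We have $\Sigma_k\le\min(\lambda_k^0,\sigma^2\lambda_k)$. For $r>1/2$ we also have $\Sigma_k\le\lambda_k^0(\sigma^2a_k)^{1/(2r)}\le C\delta|k|\lambda_k^0$. For small $\epsilon$ the required sums converge, because $s>1/2$, $s_0>2$, and $s>3/2$ when $r\le1/2$. ∎

**Proof of Proposition 3.1.** The field $U-GZ$ is independent of $Z$ and has covariance $\Sigma$, as one checks mode by mode. Thus (2) is the conditional mean of the label, weighted by $\chi$. It minimizes each modal squared error. Its denominator is positive because $\eta$ has full support in the mean-zero $C^1$ fields.

For $y\in C^1$, the function $t\mapsto\mathbb P(\|y_x+\eta_x\|_\infty\le t)$ is positive and log-concave on $(0,\infty)$, hence continuous. The boundary of $\Omega_h$ is therefore a null set for $y+\eta$. By dominated convergence, (2) is continuous in $Gz\in C^1$ for the two named protocols.

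For $r>1/2$, the symbol of $G$ has order $-2r<-1$, so $G:C\to C^1$ is bounded. For $r\le1/2$, it is a constant plus a symbol of negative order, so $G$ is bounded on $C^1$. In each case $Z$ has full support in the stated space of mean-zero fields. This gives uniqueness. ∎

**Lemma A.3 (Averaged flow).** For bounded $y$, define $\bar S(y)=\mathbb E\,S_h(y+\eta)$.

(a) The map $\bar S$ increases neither total variation nor the $L^p$ norm, for $2\le p<\infty$.

(b) On $\Omega_h$, the map $S_h$ is $\sqrt2$-Lipschitz in $L^2$.

(c) Suppose that $r>1/2$, $\sigma^2\le h$, and $y=Gz\in C^1$ satisfies $\|y_x\|_\infty\le1/(4h)$. Then, uniformly over protocols and for $l=1,2$,

$$
\mathrm{TV}(T^\star z-\bar Sy)=O(h^\infty),\qquad
\|\bar Sy-S_hy\|_l\le Ch\big(\gamma(1+\|y\|_l)+\sigma\|y_x\|_l\big)+O(h^\infty).
$$

*Proof.* (a) Regard $\bar S$ as acting on fields of arbitrary mean. It preserves means, contracts $L^1$ distances and commutes with translations. Hence it does not increase total variation, and it fixes constants. It follows that

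$$
\int(\bar Sy-a)_\pm\le\int(y-a)_\pm\qquad\text{for all }a\in\mathbb R .
$$

Integrate these inequalities against $p(p-1)|a|^{p-2}\,da$ over the corresponding half-lines.

(b) Suppose $y$ and $y+e$ lie in the convex set $\Omega_h$, and put $y_\theta=y+\theta e$. At the point $x=\xi+hf'(y_\theta(\xi))$, the method of characteristics gives

$$
\partial_\theta(S_hy_\theta)(x)=\frac{e(\xi)}{\partial_\xi x},\qquad
\partial_\xi x=1+hf''(y_\theta)\,y_\theta'\in[1/2,3/2]. \tag{7}
$$

A change of variables shows that this derivative has norm at most $\sqrt2\|e\|$.

(c) The symmetric event $\{\|\eta\|_{C^1}\le1\}$ has probability $1-O(h^\infty)$, and on it $y+\eta\in\Omega_h$. On its complement, labels and entropy solutions have variation at most $C/h+\mathrm{TV}(\eta)$. This proves the first estimate.

On the same event, (7) with $e=\eta$ gives

$$
|\partial_\theta(S_hy_\theta)(x)-\eta(x)|\le h\|\eta_x\|_\infty|f'(y_\theta(\xi))|+2h\|\eta\|_\infty|y_\theta'(\xi)|.
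$$

Take the $L^l$ norm, integrate in $\theta$, and average. By symmetry, $\eta$ has mean zero on this event. ∎

### A.2 Stability of Filtered Evolution

**Proof of Proposition 3.5.** We may assume that $\varepsilon$ is small. Put $y_n=Gz_n$, $\rho_n=z_{n+1}-S_hy_n$, $\mathcal D_n=\mathcal D(z_n)$ and $X_n=1+\|y_n\|_{H^r}$. Since $\|z_{n+1}\|^2\le\|y_n\|^2+2B\|\rho_n\|$, Lemma A.1(a) gives

$$
\sum_n(\mathcal D_n+\sigma^2X_n^2)\le C \tag{8}
$$

over any time interval of length at most one.

Let $f^*$ be the Legendre transform of $f$, and let

$$
H_tP(x)=\min_{x'\in\mathbb R}\Big\{P(x')+tf^*\Big(\frac{x-x'}t\Big)\Big\}
$$

be the Hopf–Lax semigroup. It is monotone, concave and nonexpansive in $L^\infty$. It solves $P_t+f(P_x)=0$ and satisfies $\partial_xH_tP=S_tP_x$. Extend $G$ by the identity on constants, and define

$$
P_0=\partial_x^{-1}z_0,\qquad P_{n+1}=H_hGP_n+\partial_x^{-1}\rho_n .
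$$

Then $\partial_xP_n=z_n$. Steps I–III prove

$$
\|P_n-H_{nh}P_0\|_\infty\le C\varepsilon^c\qquad\text{for }nh\le1. \tag{9}
$$

On this time interval all potentials, including the intermediate ones, are bounded in $H^1$, and hence in $C^{1/2}$.

*Step I: The upper bound.* Concavity and translation invariance give $\omega_\lambda*H_hP\le H_h(\omega_\lambda*P)$. Also $\|(G-I)\omega_\lambda*P_n\|_\infty\le C\sigma^2\lambda^{-2r}$. Iterating, and then removing the mollifier, yields

$$
P_n\le H_{nh}P_0+C(\lambda^{1/2}+\varepsilon\lambda^{-2r}).
$$

Take $\lambda$ to be a small power of $\varepsilon$.

*Step II: A comparison functional.* Fix a grid time $t_*\le1$, a point $x_*$ and $\tau\in(0,1)$. Set $t'=t_*+\tau$. On $[0,t_*]\times\mathbb R$, define

$$
\varphi(t,x)=H_{t'}P_0(x_*)-(t'-t)f^*\Big(\frac{x_*-x}{t'-t}\Big),\qquad v=\varphi_x .
$$

Then $\varphi(0,\cdot)\le P_0$, $\varphi_t+f(v)=0$, and $|v_x|\le1/(c_f(t'-t))$.

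For the current potential $P$ and state $u=P_x$, put

$$
w=\varphi-P,\qquad e=u-v=-w_x,\qquad \mathcal J=\frac12\int_{\mathbb R}\psi(w)e^2\,dx,
$$

where $\psi(w)=w_+^m$ and $m=\lceil r\rceil+4$. Initially $\mathcal J=0$. Since $f^*$ grows quadratically, $w$ is bounded above and is negative outside a fixed interval of bounded length. On that interval, the derivatives of $\varphi$ of any fixed order are at most $C_\tau$, where $C_\tau$ denotes a bound of the form $C\tau^{-C}$.

During exact evolution, the quadratic entropy inequality gives

$$
\partial_t\frac{e^2}2+\partial_x\int_v^u(\xi-v)f'(\xi)\,d\xi\le-v_x\big(f(u)-f(v)-f'(v)e\big).
$$

Test it with the nonnegative Lipschitz function $\psi(w)$. Using $w_t=f(u)-f(v)$ and $w_x=-e$, we obtain

$$
\frac{d\mathcal J}{dt}\le-\int\psi'(w)\,e\int_v^u\Big(\xi-\frac{u+v}2\Big)f'(\xi)\,d\xi\,dx+\frac{\mathcal J}{c_f(t'-t)} .
$$

The first term is nonpositive because $f'$ is increasing. Thus $(t'-t)^{1/c_f}\mathcal J$ does not increase during exact evolution. Adding the residual $\rho_n$ increases $\mathcal J$ by at most $C_\tau\|\rho_n\|$.

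*Step III: The filter.* Drop the index $n$. Let $w$ and $e$ be the values after filtering, and put $d=\sigma^2Ay$ and $\zeta=\partial_x^{-1}d$. The values before filtering are $w-\zeta$ and $e+d$. By convexity of $\psi$ and of the square, the increase of $\mathcal J$ is at most

$$
-\int\psi(w)\,e\,d+\frac12\int\psi'(w)e^2\zeta+C_\tau\|\zeta\|_\infty\|d\|. \tag{10}
$$

The last term is at most $C_\tau\delta^{1/2}\mathcal D$.

To estimate the integrals, periodize their compactly supported factors. The periodization of $\psi(w)e$ has the form $\Psi y-\Psi_1$, with $\Psi\ge0$. That of $\psi'(w)e^2$ has the form $W=F_0+F_1y+F_2y^2$. Each of the five coefficients is a function $F(x,GP(x))$ with $\|F\|_{C^{m-2}}\le C_\tau$.

Interpolation gives $\|y\|_\infty\le CX^{1/(2r)}$ and $\|y\|_{H^\theta}\le CX^{\theta_+/r}$ for $\theta\le r$. Together with (6), this shows that each coefficient satisfies

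$$
\|F\|_\infty\le C_\tau,\qquad \|\partial_xF\|_\infty\le C_\tau X^{1/(2r)},\qquad
\|F\|_{H^\theta}\le C_\tau X^{(\theta-1)_+/r}\quad(0\le\theta\le r).
$$

Therefore

$$
\|[\langle D\rangle^r,\Psi]y\|+\|\Psi_1\|_{H^r}\le C_\tau X^{1/(2r)+(r-1)_+/r}.
$$

If $r\le1$, then $\|W\|_{H^{r-1}}\le\|W\|\le C_\tau X^{1/(2r)}$. If $r>1$, the product estimate gives

$$
\|W\|_{H^{r-1}}\le C_\tau\big(X^{1-1/(2r)}+X^{(1+(r-2)_+)/r}\big).
$$

All these exponents are at most some $\kappa=\kappa(r)<1$.

The operator $A-\langle D\rangle^{2r}$ has order $2r-2$, and $\|\Psi y\|_{H^r}\le C_\tau X$. Hence

$$
\langle\Psi y,Ay\rangle\ge\int\Psi\,|\langle D\rangle^ry|^2-C_\tau X^{1+\kappa}\ge-C_\tau X^{1+\kappa}.
$$

By duality, $|\langle\Psi_1,Ay\rangle|+|\langle W,\partial_x^{-1}Ay\rangle|\le C_\tau X^{1+\kappa}$. So (10) is at most

$$
C_\tau(\sigma^2X^{1+\kappa}+\delta^{1/2}\mathcal D).
$$

Sum over the steps, using (8), Hölder's inequality and $\sum_n\sigma^2\le\varepsilon$. With Step II, this gives $\mathcal J(t_*)\le C_\tau\varepsilon^c$. Since $\mathcal J$ is a constant multiple of $\|\partial_xw_+^{m/2+1}\|^2$, we get

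$$
w(t_*,x_*)\le(C_\tau\varepsilon^c)^{1/(m+2)}.
$$

The $C^{1/2}$ bound on $P_0$ implies $\|H_\tau P_0-P_0\|_\infty\le C\tau^{1/3}$. Therefore $\varphi(t_*,x_*)\ge H_{t_*}P_0(x_*)-C\tau^{1/3}$. Taking $\tau$ to be a small power of $\varepsilon$ proves (9).

*Step IV: Strong convergence.* Let $\bar u(t)=S_tu_0$ and $\bar P(t)=H_t\partial_x^{-1}u_0$. On $[nh,(n+1)h)$, let $P(t)=H_{t-nh}GP_n$ and $u(t)=\partial_xP(t)$. Restart (9) on successive intervals and use nonexpansiveness and Lemma A.1(a). Both $\|P_n-\bar P(nh)\|_\infty$ and $\|P(t)-\bar P(t)\|_\infty$ are then at most $E:=C\bar t\varepsilon^c$.

Neither the filter nor the residual changes the mean of the potential. Hence

$$
\Big|\int_0^{\bar nh}\!\!\int\big(f(u)-f(\bar u)\big)\Big|\le CE .
$$

Integration by parts gives $|\int f'(\bar u)(u-\bar u)\,dx|\le BE$. Uniform convexity therefore yields

$$
\int_0^{\bar nh}\|u-\bar u\|^2\,dt\le C\bar tE .
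$$

We have $\|z_n\|\le\|u(t)\|+\varepsilon$ for $t<nh$. Average this over $t\in[nh-\theta,nh)$ and use (1). If $nh<\theta$, use $\|z_n\|\le\|u_0\|+2\varepsilon$ instead. In both cases

$$
\|z_n\|\le\|\bar u(nh)\|+C\big(\theta^{1/2}+(\bar tE/\theta)^{1/2}+\varepsilon\big).
$$

A further integration by parts gives

$$
\|z_n-\bar u(nh)\|^2\le\|z_n\|^2-\|\bar u(nh)\|^2+2BE .
$$

Take $\theta$ to be a small power of $\varepsilon$. ∎

### A.3 The Equivalence

**Proof of Theorem 3.2.** It suffices to prove that (i) and (ii) are equivalent, and to prove (a) and (b).

*Step I: Finiteness.* The quantity $\|U\|_{\mathcal H_K}^2$ is a sum of independent squared standard Gaussians with weights $1/a_k$.

If $r>1/2$, it has finite mean. By propagation of regularity, so does $\mathbf 1_{\Omega_h}(U)\|S_hU\|_{\mathcal H_K}^2$. Thus $T=0$ has finite loss.

If $r\le1/2$, then $U\notin\mathcal H_K$ almost surely. By backward propagation of regularity, $S_hU\notin\mathcal H_K$ on the event $U\in\Omega_h$, which has positive probability. Every $\mathcal H_K$-valued transition therefore has infinite loss.

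*Step II: The rollout uses only smooth pairs.* Assume the hypotheses of (a). Take $p=2$ if $r>1$, and $p$ large otherwise, so that $(1+\vartheta)(1+1/p)<2r$. Then $h\delta^{-1-1/p}\to0$. Choose $B_1\ge1+\|u_0\|$ and $B_2\ge\|u_0\|_p+C_pB_1+1$, depending only on $B$. For $r>1$, simply take $B_2=B_1$.

Suppose that $\|z_n\|\le B_1$ and $\|z_n\|_p\le B_2$. By Lemma A.1(b), $y_n=Gz_n$ has slope at most $1/(4h)$ for small $h$. Lemma A.3 then gives

$$
\|z_{n+1}\|_l\le\|y_n\|_l+O(h^\infty),\qquad l\in\{2,p\}.
$$

The damping in Lemma A.1(a,d) absorbs this error. Thus $\|z_{n+1}\|_p\le B_2$ and

$$
\|z_{n+1}\|\le\max\{\|z_n\|,h\}. \tag{11}
$$

By induction, these statements hold for every $n$.

*Step III: Uniform convergence.* Let $1\le\bar t\le1/h$ and $\bar n=\lfloor\bar t/h\rfloor$. Telescoping gives $\sum_{n<\bar n}\mathcal D(z_n)\le C$. By Lemmas A.1(a) and A.3(c), and Cauchy–Schwarz,

$$
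\sum_{n<\bar n}\|z_{n+1}-S_hy_n\|\le C\bar t\gamma+C(h\bar t)^{1/2}\max(1,\sigma/\delta)\le C\bar t\,h^{c_1}.
$$

Here we used $h\le\delta$, which gives $h^{1/2}\sigma/\delta\le\delta^{r-1/2}$. We may take $c_1\le\min(1,\vartheta)$.

Apply Proposition 3.5 with $\bar t=h^{-c_2}$ for a sufficiently small $c_2>0$. This proves (3) for $n\le\bar n$. For later $n$, (1) and (11) bound both $\|S_{nh}u_0\|$ and $\|z_n\|$ by $C/\bar t+Ch^c$.

*Step IV: The explicit rate.* Let $r\le1$. Estimate (4) follows from boundedness if $n\sigma^2>1$, so assume $0<n\sigma^2\le1$. Lemmas A.1(c) and A.3 give, up to step $n$,

$$
\mathrm{TV}(z_j)\le C,\qquad \|z_{j+1}-S_hG_0z_j\|_1\le C(h\gamma+\sigma^2).
$$

Following Kuznetsov, put

$$
\mathcal E(z,v)=\iint|z(x)-v(x')|\,\omega_\lambda(x-x')\,dx\,dx'.
$$

This differs from $\|z-v\|_1$ by at most $C\lambda\mathrm{TV}(v)$. It does not increase when $S_h$ is applied to both arguments.

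By Jensen's inequality, $\mathcal E(G_0z,v)$ is at most the integral defining $\mathcal E(z,v)$ with $\omega_\lambda$ replaced by $G_0\omega_\lambda$. Moreover,

$$
\|\partial_x^{-1}(G_0-I)\omega_\lambda\|_1\le\sigma^2\|\partial_x^{-1}|D|^{2r}\omega_\lambda\|_1\le C\sigma^2\lambda^{1-2r},
$$

since the corresponding kernel on the line is $O(|x|^{-2r})$ at infinity. Integrating by parts in $x'$ shows that the filter increases $\mathcal E$ by at most $C\sigma^2\lambda^{1-2r}\mathrm{TV}(v)$. Hence

$$
\|z_n-S_{nh}u_0\|_1\le C(\lambda+n\sigma^2\lambda^{1-2r}+nh\gamma).
$$

Take $\lambda=(n\sigma^2)^{1/(2r)}$ and use $\gamma\le h^{\vartheta/(2r)}$. This completes (a).

*Step V: Accuracy forces weak damping.* Now let $r\le1/2$ and use the zero-label protocol. Put $\phi=\sin x$. There are a smooth mean-zero $u_0$ and a time $\bar t>0$ such that

$$
\langle S_tu_0,\phi\rangle\ge1\quad(0\le t\le\bar t),\qquad \|S_{\bar t}u_0\|<\|u_0\|. \tag{12}
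$$

Indeed, the periodic sawtooth equal to $x$ on $(-\pi,\pi)$ has an admissible shock and satisfies both inequalities strictly for small $\bar t$. A fine mollification does too, by $L^1$ contraction.

Write $v_n=S_{nh}u_0$ and $\bar n=\lfloor\bar t/h\rfloor$. Let $\varepsilon=\max_{n\le\bar n}\|z_n-v_n\|$, which we may assume small. Let $\mathcal B_n$ be the event $\{y_n+\eta\notin\Omega_h\}$, and put

$$
\beta_n=\mathbb P(\mathcal B_n),\qquad \Theta_n=\sum_{j<n}(\beta_j+\sigma^2),\qquad m_n=\langle z_n,\phi\rangle .
$$

The conservation law gives

$$
m_{n+1}=\frac{1-\beta_n}{1+\sigma^2a_1}m_n-\mathbb E[\mathbf 1_{\mathcal B_n}\langle\eta,\phi\rangle]
+\int_0^h\mathbb E\big[\mathbf 1_{\mathcal B_n^c}\langle f(S_t(y_n+\eta)),\phi'\rangle\big]dt. \tag{13}
$$

At $n=0$, the $C^1$ norm of $y_0$ and all moments of $\|\eta\|_{C^1}$ are bounded uniformly in $\sigma$. Thus $m_1=m_0/(1+\sigma^2a_1)+O(h)$. This forces $\sigma^2\le C(\varepsilon+h)$, so $\sigma$ is small.

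Next, $z_{n+1}=\bar Sy_n-\mathbb E[\mathbf 1_{\mathcal B_n}S_h(y_n+\eta)]$. Use Lemmas A.1–A.3 and the bound $\mathbf 1_{\mathcal B_n}\mathrm{TV}(\eta)\le\mathbf 1_{\mathcal B_n}+\mathrm{TV}(\eta)^2$. They give

$$
1+\mathrm{TV}(z_{n+1})\le\big(1+C(\beta_n+\sigma^2)\big)(1+\mathrm{TV}(z_n)).
$$

Hence $\mathrm{TV}(z_n)\le C$ as long as $\Theta_n\le1$.

Since $|\hat v_n(k)|\le C/|k|$, we have $\|y_n-v_n\|\le\varepsilon+C\sigma$. By $L^1$ contraction, the integral in (13) then differs from $\langle v_{n+1}-v_n,\phi\rangle$ by at most $Ch(\beta_n+\varepsilon+\sigma)$. Splitting at $\|\eta\|_\infty=\sigma^{1/2}$ bounds the middle term of (13) by $C(\sigma^{1/2}\beta_n+\sigma^3)$. As $m_n\ge1/2$, we obtain

$$
c(\beta_n+\sigma^2)\le\langle z_n-v_n,\phi\rangle-\langle z_{n+1}-v_{n+1},\phi\rangle+Ch(\varepsilon+\sigma).
$$

Summing gives $\Theta_{n+1}\le C(\varepsilon+\sigma)<1/2$, so the argument continues to $\bar n$. In particular $\sigma^2\le Ch$, and

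$$
\Theta:=\Theta_{\bar n}\le C(\varepsilon+h^{1/2}). \tag{14}
$$

*Step VI: Weak damping cannot dissipate a shock.* Since $\beta_n<1/2$ and $\eta$ is symmetric, some realization has both $y_n\pm\eta\in\Omega_h$. By convexity, $y_n\in\Omega_h$.

The random label $Y_n=Y(y_n+\eta)$ has mean $z_{n+1}$. By Lemma A.3(b), its variance is at most

$$
\mathbb E\|Y_n-S_hy_n\|^2\le C(\beta_n+\sigma^2).
$$

Smooth pairs conserve energy, so $\mathbb E\|Y_n\|^2\ge\|y_n\|^2-C(\beta_n+\sigma^2)$. The variation bound gives

$$
\mathcal D(z_n)\le C\sum_kk^{-2}\min(1,\sigma^2|k|^{2r})\le
\begin{cases}C\sigma^2,&r<1/2,\\ C\sigma^2\log(2/\sigma),&r=1/2.\end{cases}
$$

Sum over $n$ and use $\bar n\sigma^2\le\Theta$. The total loss $\|u_0\|^2-\|z_{\bar n}\|^2$ is at most $C\Theta$ if $r<1/2$. It is at most $C\Theta\log(1/h)+C\Theta^{1/2}$ if $r=1/2$.

By (12), this loss is bounded below by a positive constant when $\varepsilon$ and $h$ are small. With (14), this proves (b). ∎

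### A.4 Finite Data

**Proof of Theorem 3.6.** Part (a) follows from the Gaussian tail bound for $\|U\|_{C^1}$ and a union bound. Below, the exponents in $N^C$ are independent of $q$ and $B$.

*Step I: Regression.* Given $\Pi_NZ=z$, the field $U-Gz$ is centered and stationary. Its pointwise variance is constant and is annihilated by $\partial_x$. Consequently

$$
\mathbb E[\Pi_N(U-hUU_x)\mid\Pi_NZ=z]=Gz-\tfrac h2\Pi_N\partial_x(Gz)^2=:T_0(z).
$$

The map $T_0$ belongs to the model class.

Classical solutions of Burgers' equation satisfy $u_{tt}=\partial_x^2(u^3/3)$ in distributions. On the event in (a), we can therefore write

$$
\Pi_NS_hU_i=T_0(\Pi_NZ_i)+\xi_i+b_i,\qquad \|b_i\|\le N^Ch^2 .
$$

Here $\xi_i=\Pi_N(U_i-hU_i\partial_xU_i)-T_0(\Pi_NZ_i)$ is centered given $\Pi_NZ_i$ and has bounded fourth moment.

Let $\Phi$ list the $O(N^2)$ orthonormal Hermite polynomials of degree at most two for the law of $\Pi_NZ$. Their fourth moments are uniformly bounded. Write $\Phi_i=\Phi(\Pi_NZ_i)$. By Chebyshev's inequality, with probability at least $1-C/N$,

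$$
\frac1M\sum_i\Phi_i\Phi_i^\top\succeq\frac12I,\qquad
\Big\|\frac1M\sum_i\Phi_i\otimes\xi_i\Big\|\le N^2M^{-1/2}.
$$

The least-squares problem separates over output modes, so its solution is the same as for the $L^2$ loss. The normal equations show that the coefficients of $\widehat T-T_0$ have norm at most $N^Ch^2$.

Every coordinate of $\Pi_NZ$ has variance at least $cN^{-2s_0}$. Thus $|\Phi(z)|\le N^C$ on any fixed $L^2$ ball in $V_N$, for large $N$. On that ball,

$$
\|\widehat Tz-T_0z\|\le N^Ch^2. \tag{15}
$$

*Step II: The rollout.* Let $z$ lie in this ball and put $y=Gz$. For large $q$, Bernstein's inequality gives $y\in\Omega_h$, and characteristics give $\|S_hy-y+hyy_x\|\le N^Ch^2$. Hence

$$
\widehat Tz=\Pi_NS_hy+O(N^Ch^2)=S_hy+h(I-\Pi_N)(yy_x)+O(N^Ch^2).
$$

The first identity and Lemma A.1(a) give $\|z_{n+1}\|\le\max\{\|z_n\|,1/N\}$ for large $q$. The rollout therefore stays in the ball. They also give $\sum_{nh\le N}\sigma^2\|y_n\|_{H^r}^2\le C$.

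Since $H^r$ is an algebra and $r>1$,

$$
\|(I-\Pi_N)(yy_x)\|\le CN^{1-r}\|y\|_{H^r}^2 .
$$

Thus

$$
\sum_{nh\le N}\|z_{n+1}-S_hy_n\|\le CN^{-(r-1)/2}+CN^{-1}.
$$

Also $\|\Pi_Nu_0-u_0\|\le CN^{-1/2}$. Apply Proposition 3.5 with $\bar t$ a small power of $N$. For later times, use (1) and the norm bound above. This proves (b).

*Step III: The baselines.* Step I applies to the noise-free fit with $G=I$. It applies to the clean-skip fit with reference increment $-\frac h2\Pi_N\partial_x(Gz)^2$. Since $\|G-I\|\le N^Ch$ on $V_N$, both deployed maps have the form

$$
z\mapsto z-h\Pi_N(zz_x)+O(N^Ch^2).
$$

We have $\langle z,\Pi_N(zz_x)\rangle=0$, so the norm changes by at most $N^Ch^2$ per step. At $n=\lceil N/h\rceil$ it is at least $\|\Pi_Nu_0\|-1/N$. The entropy solution has norm at most $C/N$ at that time, by (1). ∎

### A.5 Systems

We use the following results of Bianchini and Bressan (2005, Theorem 1 and §§2, 12, 13). For data of small variation, (5) has a global solution on $\mathbb R$, with variation at most $C\,\mathrm{TV}(u_0)$. Solutions depend on the data in an $L^1$-Lipschitz way, uniformly in $\nu$. As $\nu\to0$ they converge in $L^1_{\rm loc}$, uniformly on bounded time intervals, to a semigroup with finite propagation speed. If $\mathsf M=Df$, the limits are weak solutions satisfying Liu's conditions.

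**Proof of Theorem 3.7.** *Step I: The limit $h\to0$.* Fix $\nu$. Suppose that (5) has a smooth solution $v$ on $[0,t_0]\times\mathbb T$, with values in a compact subset of $\mathcal O$. Constants in this step may depend on $\nu$ and $v$. Put $v_n=v(nh)$ and $e_n=z_n-v_n$, and assume $\|e_n\|_{H^2}\le c_0$ for a small $c_0$.

Since $s_0>9/2$, the argument of Lemma A.2 bounds every moment of $\|\eta\|_{H^4}/h^c$, for some $c>0$. The symmetric event $\{\|\eta\|_{H^4}\le c_0\}$ therefore has probability $1-O(h^\infty)$. Its complement contributes $O(h^\infty)$ to (2) in $H^2$, because retained labels have norm at most $1/h$.

On this event, let $\mathsf u$ and $\mathsf u'$ be the inviscid solutions with data $Gz_n+\eta$ and $Gv_n+\eta$. Strict hyperbolicity provides a smooth symmetrizer. The standard local theory (Taylor, 1991) bounds $\mathsf u$ in $H^2$ and $\mathsf u'$ in $H^4$ on $[0,h]$, and shows that both pairs are retained. Their difference $e$ solves

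$$
e_t+\mathsf M(\mathsf u)e_x=-(\mathsf M(\mathsf u)-\mathsf M(\mathsf u'))\mathsf u'_x .
$$

By (6), both the $H^3$ norm of the right side and $\|[\partial_x^3,\mathsf M(\mathsf u)]e_x\|$ are at most $C\|e\|_{H^3}$. The symmetrized energy estimate gives $\|e(t)\|_{H^3}\le C\|Ge_n\|_{H^3}$. Integrating the equation then gives $\|e(h)-Ge_n\|_{H^2}\le Ch\|Ge_n\|_{H^3}$.

We also have

$$
\|Ge_n\|_{H^2}^2+2\nu h\|\partial_xGe_n\|_{H^2}^2\le\|e_n\|_{H^2}^2 .
$$

By Cauchy–Schwarz, these estimates imply

$$
\|T^\star z_n-T^\star v_n\|_{H^2}\le(1+Ch)\|e_n\|_{H^2}+O(h^\infty).
$$

Expand $\mathsf u'(h)$ to first order in $h$ and average. In $H^2$, uniformly in $n$,

$$
T^\star v_n=v_n+h\big(\nu\,\partial_x^2v_n-\mathsf M(v_n)\partial_xv_n\big)+o(h)=v_{n+1}+o(h).
$$

The discrete Gronwall inequality gives $\max_n\|e_n\|_{H^2}\to0$. This also closes the assumption $\|e_n\|_{H^2}\le c_0$.

*Step II: From the line to the torus.* Rescale the solution of (5) on $\mathbb R$ by $V(\tau,\xi)=v(\nu\tau,\nu\xi)$. The viscosity becomes one. For small $\varepsilon_0$, the values of $V$ lie in the concentric ball of half the radius of $\mathcal O$. For small $\nu$, parabolic regularity bounds $V_\xi$ and $V_{\xi\xi}$ by constants depending only on the system.

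With $W=V-u_*$, the weighted energy estimate is

$$
\frac d{d\tau}\int e^{\pm2\xi}|W|^2\le C\int e^{\pm2\xi}|W|^2 .
$$

Initially $W$ is supported in $|\xi|\le1/\nu$. If $t_0$ is small in terms of the system, it follows that

$$
\|W\|_{L^2(|\xi|\ge2/\nu)}\le e^{-1/(2\nu)}\qquad\text{for }\tau\le t_0/\nu .
$$

Interpolation on unit intervals bounds the $H^1$ norm on $2/\nu\le|\xi|\le3/\nu$ by $e^{-1/(5\nu)}$. Cut off $W$ across this region. The result is an approximate solution of period $2\pi/\nu$, with residual at most $Ce^{-1/(5\nu)}$ in $L^2$.

Let $E$ be its difference from the exact periodic solution. Test the difference equation with $E-E_{\xi\xi}$. While $\|E\|_{H^1}$ is small, this gives

$$
\frac d{d\tau}\|E\|_{H^1}^2\le C\|E\|_{H^1}^2+Ce^{-2/(5\nu)}.
$$

After reducing $t_0$ again, $E$ stays exponentially small. The periodic solution therefore satisfies the hypothesis of Step I, and has the same limit on $(-\pi,\pi)$ as the solution on the line. This proves the convergence statement and (a).

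*Step III: Primitive variables.* Write the state as $(\rho,\mathsf v,p)$. With $\nu=1$, system (5) implies

$$
(\rho\mathsf v)_t+(\rho\mathsf v^2+p)_x=(\rho\mathsf v)_{xx}-2\rho_x\mathsf v_x .
$$

A travelling wave $\mathcal U(x-\varsigma t)$ between two constant states therefore has jumps satisfying

$$
[\rho\mathsf v^2+p]-\varsigma[\rho\mathsf v]=-2\int_{\mathbb R}\rho'\mathsf v'. \tag{16}
$$

We construct one for which the right side is nonzero.

Let $(\lambda,\mathsf r)$ be an acoustic eigenpair, with $|\mathsf r|=1$ and $D\lambda\cdot\mathsf r=-\kappa<0$ at $u_*$. On the center manifold of Bianchini and Bressan (2005, §4), the travelling-wave equations are

$$
\mathcal U'=\theta\,\tilde{\mathsf r}(\mathcal U,\theta,\varsigma),\qquad
\theta'=(\tilde\lambda(\mathcal U,\theta,\varsigma)-\varsigma)\theta,
$$

where $(\tilde\lambda,\tilde{\mathsf r})=(\lambda,\mathsf r)$ at $\theta=0$. In terms of arclength $\ell$, they become

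$$
\frac{d\mathcal U}{d\ell}=\tilde{\mathsf r},\qquad \frac{d\theta}{d\ell}=\tilde\lambda-\varsigma .
$$

Start at $(u_*,0)$ with $\varsigma=\lambda(u_*)-\epsilon$. Then $d\theta/d\ell=\epsilon$ initially, and $d^2\theta/d\ell^2=-\kappa+O(\ell+\epsilon)$. For small $\epsilon$, the function $\theta$ is positive between two simple zeros at distance $O(\epsilon)$. This gives a travelling wave defined on all of $\mathbb R$.

The density and velocity components of $\mathsf r$ are both nonzero. Hence $\rho'\mathsf v'$ has a strict constant sign, and (16) is nonzero.

By rescaling and $L^1$ stability, the jump between the end states, moving at speed $\varsigma$, is a vanishing viscosity solution. It violates momentum conservation. Reset its initial value to $u_*$ for $x>1/2$. By finite propagation speed, the violation persists near the origin for a positive time.

Finally, mollify this initial datum. The corresponding solutions are uniformly bounded and converge in $L^1$ as the mollification width tends to zero. For a sufficiently small width, they therefore also violate the weak momentum equation. This proves (b). ∎
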